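# Dimension-Free Error Bounds for General Nonparametric Classification Methods in Cognitive Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric classification is a common way to fit cognitive diagnosis models when few subjects are available. For a test with $J$ items, the existing calibration-free theory of the modified general nonparametric classification method gives an error rate of roughly $J^{-1/2}$. That theory requires a fixed number of attributes, many single-attribute items, the presence of every attribute profile, and a sample size growing polynomially in $J$. In this article these four requirements are removed, and an exponential error bound is proved for each subject and each attribute. The bound holds for any number of attributes, even with a bounded sample. Its exponent has the minimax order, and the remaining logarithmic condition on the sample size is necessary for the method in the worst case. The exact error exponent is also determined.

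## 1 Introduction

Cognitive diagnosis models (CDMs) explain the responses of $N$ subjects to $J$ items by $K$ binary attributes, such as skills or symptoms. A Q-matrix specifies which attributes each item requires, and the goal is to infer the attribute profile of each subject. Parametric examples are the DINA model (Junker and Sijtsma, 2001), the DINO model (Templin and Henson, 2006) and the GDINA model (de la Torre, 2011).

Nonparametric methods instead assign each subject to the nearest of a family of centroids. The nonparametric classification (NPC) method uses fixed centroids (Chiu and Douglas, 2013). The general NPC (GNPC) method estimates some of their coordinates (Chiu et al., 2018), and the modified GNPC method estimates all of them (Ma et al., 2023).

The first consistency proofs for the GNPC methods assumed a consistent initial classification or a calibration sample (Chiu and Köhn, 2019; Ma et al., 2023). Cui, Liu and Xu (2025) removed this assumption. Their main theorem bounds the misclassified proportion of the modified GNPC estimator by $o_p\{(\log J)^{\tilde\epsilon}/(\delta_J\sqrt J)\}$. Here $\delta_JJ$ is the smallest number of single-attribute items for an attribute, and $\tilde\epsilon>0$ is a small constant. In that theorem $K$ is fixed, all $2^K$ profiles are frequent, and $N$ grows faster than $\sqrt J$.

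This article strengthens that theorem. Suppose for the moment that all items satisfy its separation condition. Let $m_k$ be the number of items requiring attribute $k$. Let $d_k$ be the Hamming distance from the $k$-th column of the Q-matrix to the nearest other column or to zero. We prove that the probability of misclassifying attribute $k$ of any given subject is at most
$$e^{-cm_k}+e^{-cNd_k},$$
where $c>0$ does not depend on $N$, $J$ or $K$. Single-attribute items are not needed, and the sample has to be balanced only on the attributes of two overlapping items. The sample size need only exceed a multiple of $\log(e\max_km_k/\min_kd_k)$, which is bounded for a balanced test of any size.

We also show that no estimator can improve the order of the exponent, and that the method can fail without the logarithmic condition. Finally, we find the exact exponent and show that the likelihood version of the method attains the best possible one, again for arbitrary $K$.

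Section 2 describes the model and earlier results. Section 3 states the new theorems, and Section 4 discusses their scope. All proofs are in the supplementary material.

## 2 Model Setup and Nonparametric Methods

Write $[n]=\{1,\dots,n\}$. Subject $i$ has the profile $\boldsymbol\alpha_i=(a_{i,1},\dots,a_{i,K})\in\{0,1\}^K$, and $\mathbf A=(a_{i,k})$. The known matrix $\mathbf Q=(q_{j,k})\in\{0,1\}^{J\times K}$ has no zero row or column. Put
$$\mathcal K_j=\{k:q_{j,k}=1\},\qquad \mathcal J_k=\{j:q_{j,k}=1\}.$$
A *pattern* on $D\subseteq[K]$ is an element of $\{0,1\}^D$, and $\boldsymbol\alpha_D$ is the restriction of $\boldsymbol\alpha$ to $D$. A function of patterns is applied to a profile by first restricting the profile.

Item $j$ has a response function $\theta_j:\{0,1\}^{\mathcal K_j}\to[0,1]$, and $\boldsymbol\Theta=(\theta_j)_{j\in[J]}$. True values carry the superscript $0$. The responses $R_{i,j}$ are independent Bernoulli variables with means $P_{i,j}=\theta_j^0(\boldsymbol\alpha_i^0)$. Mastery is distinguished from non-mastery by the usual order constraint
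$$\theta_j(u)\ge\theta_j(u')\quad\text{whenever }u\ge u'\text{ coordinatewise}.\tag{1}$$

**Nonparametric CDMs: modified GNPC and its likelihood version.** In the framework of Ma et al. (2023), the estimator $(\widehat{\mathbf A},\widehat{\boldsymbol\Theta})$ minimizes
$$\ell(\mathbf A,\boldsymbol\Theta)=\sum_{i=1}^N\sum_{j=1}^J\phi\big(R_{i,j},\theta_j(\boldsymbol\alpha_i)\big)\tag{2}$$
over all $\mathbf A$ and all *feasible* $\boldsymbol\Theta$. Feasible means that each $\theta_j$ satisfies (1) and takes values in an interval $\Omega$. Ties are broken arbitrarily. We consider two choices.

- The **modified GNPC method** has $\phi(r,\theta)=(r-\theta)^2$ and $\Omega=[0,1]$.
- The **likelihood version** has $\phi(r,\theta)=-\frac12\log\{\theta^r(1-\theta)^{1-r}\}$ and $\Omega=[\tau,1-\tau]$, for a fixed $\tau\in(0,1/2)$. It is the joint maximum likelihood estimator with known $\mathbf Q$.

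**Limitations of existing consistency results.** Theorem 1 of Cui et al. (2025) assumes that

1. $K$ is fixed, and every item satisfies the gap condition (4) below;
2. every attribute has at least $\delta_JJ$ single-attribute items;
3. each of the $2^K$ profiles is held by at least $\epsilon N$ subjects;
4. $N,J\to\infty$ and $\sqrt J=O(N^{1-c'})$ for some $c'\in(0,1)$.

Its conclusion for the modified GNPC method is
$$\frac1N\sum_{i=1}^N\mathbb 1\{\widehat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha_i^0\}=o_p\left(\frac{(\log J)^{\tilde\epsilon}}{\delta_J\sqrt J}\right).\tag{3}$$
Gu and Xu (2023) obtain a comparable polynomial rate for joint maximum likelihood with unknown $\mathbf Q$. They let $K$ grow but still need single-attribute items and every profile, so that $K\le\log_2N$.

Exponential rates are known in unstructured clustering. Even et al. (2024) prove one for exact $k$-means in Gaussian mixtures, and Lyu and Gu (2025) give a minimax optimal algorithm for latent class models. Applied to a CDM, such methods treat each profile as a separate class. They need the classes to be well populated, and they recover a partition without attribute labels.

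The spectral method of Gu et al. (2026) does recover binary attributes exactly, without knowing $\mathbf Q$. It assumes additive response functions and a single-attribute subject for each attribute, so that $N\ge K$. To our knowledge, no earlier result controls an individual entry of $\widehat{\mathbf A}$ uniformly in $K$ and $J$.

## 3 Main Results

Fix $\delta\in(0,1]$ and a set $\mathcal S\subseteq[J]$ of *separating* items, which satisfy
$$\big(\theta_j^0(u)-\theta_j^0(u')\big)^2\ge\delta\quad\text{for all distinct patterns }u,u'\text{ on }\mathcal K_j.\tag{4}$$
The estimator does not know $\mathcal S$. With $\triangle$ denoting symmetric difference, define
$$m_k=|\mathcal S\cap\mathcal J_k|,\qquad d_{k,l}=|\mathcal S\cap(\mathcal J_k\triangle\mathcal J_l)|,\qquad d_k=\min\Big\{m_k,\ \min_{l\ne k}d_{k,l}\Big\}.$$
Let $m=\min_km_k$, $M=\max_km_k$ and $d=\min_kd_k$. The following assumptions involve constants $s\ge1$, $b\ge0$ and $\epsilon\in(0,1)$.

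**Assumption 1.** *The true $\boldsymbol\Theta^0$ is feasible, and $|\mathcal K_j|\le s$ for all $j$. The items in $\mathcal S$ satisfy (4). Each attribute $k$ is required by at most $b\,d_k$ items outside $\mathcal S$.*

**Assumption 2.** *Whenever $\mathcal K_j\cap\mathcal K_{j'}\ne\emptyset$, including when $j=j'$, every pattern on $\mathcal K_j\cup\mathcal K_{j'}$ is held by at least $\epsilon N$ subjects.*

The gap assumption of Cui et al. (2025) is the case $\mathcal S=[J]$, $b=0$. The bound on $|\mathcal K_j|$ is then automatic, because (4) forces $2^{|\mathcal K_j|}\le1+\delta^{-1/2}$. Taking $b>0$ also admits items with tied probabilities, such as multi-attribute DINA and DINO items.

Assumption 2 concerns at most $2s-1$ attributes at a time, so almost all profiles may be absent. Balance on single items would not be enough. To see this, let every item require $\{1,2\}$ or $\{1,3\}$, and let every profile have the form $(x,y,y)$. Replacing each profile by $(y,x,x)$ and exchanging the two arguments of each $\theta_j$ leaves the law of the data unchanged.

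The constants $s,b,\delta,\epsilon,\tau$ are fixed throughout. Everything else, including $K$, may vary.

### 3.1 Consistency Results for Modified GNPC

**Theorem 1 (Dimension-free consistency).** *There are constants $c,C>0$, depending only on $(s,b,\delta,\epsilon)$, with the following property. Suppose that Assumptions 1 and 2 hold and that*
$$d\ge1,\qquad m\ge C,\qquad N\ge C\log(eM/d).\tag{5}$$
*Then the modified GNPC estimator satisfies, for every $i\in[N]$ and $k\in[K]$,*
$$\mathbb P(\widehat a_{i,k}\ne a_{i,k}^0)\le e^{-cm_k}+e^{-cNd_k}.\tag{6}$$
*Moreover, $\mathbb P(\widehat{\mathbf A}\ne\mathbf A^0)\le NKe^{-cm}+Ke^{-cNd}$. The same holds for the likelihood version, with constants depending also on $\tau$.*

The first term in (6) accounts for misleading responses by subject $i$. The second accounts for confusing attribute $k$ with other attributes across the whole sample. Provided (5) holds, one item is enough to distinguish two attributes as $N\to\infty$. Distinct columns of $\mathbf Q$ are a familiar identifiability condition (Gu and Xu, 2019; Kivva et al., 2021), and (6) shows how the distance between columns enters the error.

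The next corollary gives the direct comparison with (3).

**Corollary 1.** *Assume conditions 1–3 of Section 2, with $\boldsymbol\Theta^0$ feasible. If $\delta_JJ\ge C$ and $N\ge C\log(e/\delta_J)$, then*
$$\mathbb E\left[\frac1N\sum_{i=1}^N\mathbb 1\{\widehat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha_i^0\}\right]\le2Ke^{-c\delta_JJ}.$$
*In particular, (3) follows under condition 4.*

For constant $\delta_J$, the rate improves from about $J^{-1/2}$ to exponential in $J$, and $N$ may stay fixed. The following design lies outside the earlier theory.

**Example 1.** Let $K$ be any multiple of three. For each $k$, take $r$ items requiring attributes $k$ and $k+1$ modulo $K$, with probabilities $0.1,0.3,0.6,0.9$ on the patterns $00,10,01,11$. Let each of the eight profiles of period three be held by $N/8$ subjects. There are no single-attribute items, and $2^K-8$ profiles are absent. The assumptions hold with $(s,b,\delta,\epsilon)=(2,0,0.04,1/8)$, and $m=M=d=2r$. Once $N$ and $r$ exceed an absolute constant, every entry has error probability at most $2e^{-2cr}$, however large $K$ is.

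The classification bound also sharpens the estimation of item parameters.

**Theorem 2 (Item parameter consistency).** *Suppose that Assumptions 1 and 2 hold, $d\ge1$, $m\ge C$, $N\to\infty$ and $\log J=o(N)$. For either loss,*
$$\max_{j,u}\big|\widehat\theta_j(u)-\theta_j^0(u)\big|=O_p\left(\sqrt{\frac{\log J}{N}}+e^{-cm}\right).$$

In Theorem 2 of Cui et al. (2025), the contribution of misclassification is the right side of (3). Here it is exponentially small.

### 3.2 Optimality Results

We first show that both terms of (6) are unavoidable. Fix $\mathbf Q$, $\mathcal S$ and $N$. Let $\mathcal P$ be the set of pairs $(\mathbf A^0,\boldsymbol\Theta^0)$ that satisfy Assumptions 1 and 2 and have all response probabilities in $[\tau,1-\tau]$.

**Theorem 3 (Minimax lower bound).** *Suppose that, in some member of $\mathcal P$, every pattern on every set of at most $2s$ attributes is held by at least $\epsilon N+1$ subjects. Then for every estimator $\widetilde{\mathbf A}$ and every $k$,*
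$$\sup_{\mathcal P}\max_i\mathbb P(\widetilde a_{i,k}\ne a_{i,k}^0)\ge\tfrac12(2\tau)^{(1+2b)\min\{m_k,Nd_k\}}.$$

For such a class and under (5), the minimax risk for attribute $k$ is therefore $\exp\{-\Theta(\min\{m_k,Nd_k\})\}$. The modified GNPC estimator attains this order of exponent for all $k$ simultaneously.

The next example shows that the last condition in (5) cannot be improved in general, apart from its constant. This is so even with arbitrarily many single-attribute items.

**Example 2.** Let $K=3$ and $N=8n$, with $n$ subjects in each profile. Give each attribute $r\ge1$ single-attribute items with probabilities $0.2$ and $0.8$. Add $L$ items that require all three attributes, each with the following probabilities.

| Profile | 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $\theta_j^0$ | 0.1 | 0.2 | 0.3 | 0.31 | 0.5 | 0.6 | 0.7 | 0.8 |

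Conditions 1–3 of Section 2 hold with $\delta=10^{-4}$ and $\epsilon=1/8$, and $M/d=(L+r)/(2r)$. Suppose that $n$ exceeds an absolute constant and $L\ge re^{N/800}$. Then, with probability at least $1-e^{-n}$, every modified GNPC solution misclassifies more than $N/16$ subjects. The cause is that a wrong labeling violates (1) less often than the true labeling does. Section D gives the proof.

We finish with the exact exponent. For $\boldsymbol\alpha\ne\boldsymbol\beta$, let $R_j$ be independent Bernoulli variables with means $\theta_j^0(\boldsymbol\alpha)$, and define
$$Y=\sum_j\big\{\phi(R_j,\theta_j^0(\boldsymbol\alpha))-\phi(R_j,\theta_j^0(\boldsymbol\beta))\big\},\qquad I(\boldsymbol\alpha,\boldsymbol\beta)=-\inf_{t\ge0}\log\mathbb Ee^{tY}.\tag{7}$$
This is the large deviation exponent for preferring $\boldsymbol\beta$ to the true profile $\boldsymbol\alpha$ when $\boldsymbol\Theta^0$ is known. For the likelihood loss it is the Chernoff information (Chernoff, 1952). Put
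$$I_i=\min_{\boldsymbol\beta\ne\boldsymbol\alpha_i^0}I(\boldsymbol\alpha_i^0,\boldsymbol\beta),\qquad I_*=\min_{\boldsymbol\alpha\ne\boldsymbol\beta}I(\boldsymbol\alpha,\boldsymbol\beta).$$

**Theorem 4 (Exact error exponent).** *Suppose that Assumptions 1 and 2 hold, with true probabilities in $[\tau,1-\tau]$. Let $m\to\infty$, $Nd/m\to\infty$ and $N/\log(eM/d)\to\infty$, with $K$ arbitrary.*

*(a) For either loss, uniformly in $i$,*
$$\max_k\mathbb P(\widehat a_{i,k}\ne a_{i,k}^0)=\exp\{-(1+o(1))I_i\}.$$

*(b) Compute $I_*$ from the likelihood loss. Consider any estimator, even one that knows $\boldsymbol\Theta^0$ and all profiles except the $i$-th. For some value of $\boldsymbol\alpha_i^0$ and some $k$, it misclassifies $a_{i,k}^0$ with probability at least $\exp\{-(1+o(1))I_*\}$.*

Since $I_i\ge I_*$, the likelihood version has the optimal worst-case exponent, including its constant. When $M/d$ is bounded, the growth conditions say only that $N$ and $m$ diverge, at any relative speed.

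## 4 Discussion

The accuracy of the modified GNPC method on an attribute is governed by two counts: the items that measure it, and the items that distinguish it from other attributes. The total number of attributes plays no role. This supports the use of the method with small samples and fine-grained attributes.

Several questions remain open. Like (3), our results concern a global minimizer of (2), and they do not show that an iterative algorithm finds it. The constants are conservative, and their best dependence on $\delta$ and $\epsilon$ is not determined here. We also do not treat an unknown Q-matrix, or the original GNPC method, whose fixed centroid coordinates introduce a bias (Cui et al., 2025).

---

# Supplementary Material

Section A collects two standard tools and fixes the constants. Section B proves Theorems 1 and 2 and Corollary 1. Section C proves Theorems 3 and 4, and Section D verifies Example 2.

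## A Preliminaries

Both losses are $\Lambda$-Lipschitz in $\theta\in\Omega$. We take $\Lambda=2$ for the squared loss and $\Lambda=1/(2\tau)$ for the likelihood loss, so that $\Lambda\ge1$.

**Lemma 1.** *If $p,\theta\in\Omega$ and $R$ is Bernoulli with mean $p$, then*
$$\mathbb E\exp\{\phi(R,p)-\phi(R,\theta)\}\le\exp\{-(\theta-p)^2/2\}.$$

**Proof.** For the squared loss, the exponent on the left is $2(\theta-p)(R-p)-(\theta-p)^2$. Apply Hoeffding's bound $\mathbb Ee^{t(R-p)}\le e^{t^2/8}$.

For the likelihood loss, write $p=\sin^2x$ and $\theta=\sin^2y$ with $x,y\in[0,\pi/2]$. The expectation equals $\cos(x-y)$. Since $|p-\theta|=|\sin(x-y)\sin(x+y)|$, it is at most $\{1-(p-\theta)^2\}^{1/2}$, which implies the claim. ∎

The second tool is a tree-counting bound of the kind used by Kotecký and Preiss (1986).

**Lemma 2.** *Let the vertices of a finite directed graph carry numbers $x_v,z_v\ge0$ such that $\sum_{v':v\to v'}x_{v'}e^{z_{v'}}\le z_v$ for every $v$. For every vertex set $\mathcal R$,*
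$$\sum_{\mathcal C}\prod_{v\in\mathcal C}x_v\le\prod_{v\in\mathcal R}x_ve^{z_v}.$$
*The sum is over the sets $\mathcal C\supseteq\mathcal R$ whose vertices can all be reached from $\mathcal R$ by directed paths inside $\mathcal C$.*

**Proof.** Give a directed tree the weight $\prod x_v$, taken over its vertices. Let $Z_v^{(t)}$ be the total weight of the trees rooted at $v$ with depth at most $t$. Then $Z_v^{(0)}=x_v$ and
$$Z_v^{(t+1)}\le x_v\prod_{v':v\to v'}\big(1+Z_{v'}^{(t)}\big).$$
By induction, $Z_v^{(t)}\le x_ve^{z_v}$ for all $t$. Breadth-first search splits each $\mathcal C$ into disjoint trees, one rooted at each vertex of $\mathcal R$, and the bound follows. ∎

Fix any $\rho\in(0,\delta/(8\Lambda)]$ and set
$$\eta=\frac{\epsilon\rho^2}{4},\quad \rho_0=\frac{\eta}{16\Lambda s(1+b)},\quad \eta_0=\frac{\epsilon\rho_0^2}{2},\quad \lambda=3s^2\Big(1+\frac b\epsilon\Big),\quad \kappa=\frac{\eta_0}{20\lambda}.$$
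These satisfy $2\rho<\sqrt\delta$, $\rho_0\le\rho$ and $\eta_0\le\eta\le\delta/2$. Theorems 1 and 2 use $\rho=\delta/(8\Lambda)$, and Theorem 4 uses smaller values. Finally, write
$$\widehat P_{i,j}=\widehat\theta_j(\widehat{\boldsymbol\alpha}_i),\qquad \Delta_j=\sum_{i=1}^N(\widehat P_{i,j}-P_{i,j})^2.$$

## B Proofs of Theorem 1 and Theorem 2

### B.1 Outline of the proof

Gu and Xu (2023) and Cui et al. (2025) compare the estimator with the truth on the entire response matrix. We compare it with a copy of itself that has been corrected on one connected set of errors. This follows the contour argument of Peierls (1936). Related percolation arguments were used for label recovery on grids by Globerson et al. (2014). The additional difficulty here is that the item parameters are estimated, and a well-fitting solution may relabel the patterns differently in different parts of the test.

**Step 1.** Show that each well-fitted separating item relabels its patterns by a permutation. A nontrivial relabeling forces many poorly fitted items.

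**Step 2.** Represent wrong entries, poorly fitted items and relabeled attributes as defective vertices of a fixed graph.

**Step 3.** Correct a closed set of defects without changing the fit elsewhere.

**Step 4.** Deduce that any given closed set of defects has exponentially small probability.

**Step 5.** Sum over the sets that can be reached from a given vertex.

### B.2 First Half of the Proof of Theorem 1

This half is deterministic.

**Step 1.** Call a separating item $j$ *regular* if $\Delta_j\le\eta N$.

**Lemma 3.** *For each regular separating item $j$ there is a permutation $\pi_j$ of $\{0,1\}^{\mathcal K_j}$ such that*
$$\big|\widehat\theta_j(\pi_j(u))-\theta_j^0(u)\big|\le\rho\quad\text{for all }u.\tag{B.1}$$
*If two such items $j,j'$ both require $k$, then $\pi_j(\boldsymbol\alpha)_k=\pi_{j'}(\boldsymbol\alpha)_k$ for every $\boldsymbol\alpha\in\{0,1\}^K$.*

**Proof.** Call subject $i$ *accurate for $j$* if $|\widehat P_{i,j}-P_{i,j}|\le\rho$. At most $\eta N/\rho^2=\epsilon N/4$ subjects are not accurate. By Assumption 2, every pattern $u$ is held by an accurate subject. Hence every interval $[\theta_j^0(u)-\rho,\theta_j^0(u)+\rho]$ contains $\widehat\theta_j(u')$ for some $u'$.

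These intervals are disjoint by (4), and there are as many intervals as patterns. So $u'$ is unique, and $\pi_j(u)=u'$ defines a permutation. Every accurate subject satisfies $\widehat{\boldsymbol\alpha}_{i,\mathcal K_j}=\pi_j(\boldsymbol\alpha_i^0)$.

Given $\boldsymbol\alpha$, at least $\epsilon N$ subjects agree with it on $\mathcal K_j\cup\mathcal K_{j'}$. One of them, say $i$, is accurate for both items. Then $\pi_j(\boldsymbol\alpha)_k=\widehat a_{i,k}=\pi_{j'}(\boldsymbol\alpha)_k$. ∎

If some regular separating item $j$ requires $k$, define $\sigma_k(\boldsymbol\alpha)=\pi_j(\boldsymbol\alpha)_k$, and let $T_k$ be the intersection of the sets $\mathcal K_j$ over all such items. Otherwise let $\sigma_k$ be the $k$-th coordinate map, and let $T_k=\{k\}$.

In both cases $k\in T_k$ and $|T_k|\le s$. Flipping a coordinate outside $T_k$ never changes $\sigma_k$, so $\sigma_k$ is a function of $\boldsymbol\alpha_{T_k}$. Also, $l\in T_k$ implies $T_l\subseteq T_k$. Call $k$ *twisted* if $\sigma_k$ is not the $k$-th coordinate map.

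Let $j$ be regular and separating, and let $D\subseteq\mathcal K_j$ satisfy $T_l\subseteq D$ for all $l\in D$. Then $\sigma_D=(\sigma_l)_{l\in D}$ maps $\{0,1\}^D$ to itself, and
$$\pi_j(u)_D=\sigma_D(u_D).\tag{B.2}$$
The map $\sigma_D$ is surjective because $\pi_j$ is, so it is a permutation. This applies in particular to $D=T_k$ for $k\in\mathcal K_j$.

**Lemma 4.** *If $k$ is twisted, there is $l\in T_k\setminus\{k\}$ such that no regular separating item requires exactly one of $k$ and $l$. For this $l$ we also have $k\in T_l$.*

**Proof.** Since $k$ is twisted, some regular separating item $j$ requires it. Suppose that no such $l$ exists, and put $D=T_k\setminus\{k\}$.

Let $l\in D$. Every regular separating item requiring $k$ also requires $l$. So some regular separating item must require $l$ but not $k$, which gives $T_l\subseteq D$. Thus (B.2) applies to $D$.

Fix a pattern $x$ on $D$. By (B.2), $\pi_j$ maps $F=\{u:u_D=x\}$ onto $F'=\{u:u_D=\sigma_D(x)\}$. Let $u^\circ\in F$ and $u^\bullet\in F'$ be the patterns that vanish outside $D$.

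By (1) and (4), $u^\circ$ minimizes $\theta_j^0$ on $F$ with margin at least $\sqrt\delta>2\rho$. By (B.1), $\pi_j(u^\circ)$ is then the unique minimizer of $\widehat\theta_j$ on $F'$. Since $\widehat\theta_j$ satisfies (1), $u^\bullet$ is also a minimizer. Hence $\pi_j(u^\circ)=u^\bullet$.

This shows that $\sigma_k(x,0)=0$, where the last argument is coordinate $k$. Injectivity of $\sigma_{T_k}$ gives $\sigma_k(x,1)=1$. As $x$ was arbitrary, $k$ is not twisted, a contradiction.

The last claim holds because $k$ and $l$ are required by the same nonempty set of regular separating items. ∎

**Step 2.** Call an item $j\notin\mathcal S$ *regular* if $\mathcal K_j$ contains no twisted attribute and $\max_u|\widehat\theta_j(u)-\theta_j^0(u)|\le\rho_0$. For such an item let $\pi_j$ be the identity. Every regular item now satisfies $\pi_j=(\sigma_k)_{k\in\mathcal K_j}$ and (B.1). Items that are not regular are called *irregular*.

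Let $\Gamma_k=\bigcup_{j\in\mathcal J_k}\mathcal K_j$. A *mark on $k$* is a triple $(k,T,f)$, where $k\in T\subseteq\mathcal K_j$ for some $j\in\mathcal S$ and $f:\{0,1\}^T\to\{0,1\}$. Each attribute has at most $\mu=2^{s+2^s}M$ marks. Define a weighted directed graph with three kinds of vertices.

| Vertex | Weight $w$ | Out-neighbors |
|---|---|---|
| entry $(i,k)$ | $m_k$ | entries $(i,l)$ with $l\in\Gamma_k$; items in $\mathcal J_k$; marks on attributes in $\Gamma_k$ |
| item $j$ | $N$ | entries in $[N]\times\mathcal K_j$; marks on attributes in $\mathcal K_j$ |
| mark $(k,T,f)$ | $Nd_k$ | entries in $[N]\times T$; items in $\bigcup_{l\in T}\mathcal J_l$; marks on attributes in $\Gamma_k$ |

The graph does not depend on the data. The data determine which vertices are *defective*:

- an entry $(i,k)$ is defective if $\widehat a_{i,k}\ne\sigma_k(\boldsymbol\alpha_i^0)$;
- an item is defective if it is irregular;
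- a mark $(k,T,f)$ is defective if $k$ is twisted, $T=T_k$ and $f=\sigma_k$.

For a vertex set $\mathcal C$, let $w(\mathcal C)$ be its total weight. Let $\mathcal E(\mathcal C)$ be the event that all vertices of $\mathcal C$ are defective and that $\mathcal C$ contains all their defective out-neighbors.

Write $X$ for the entries of $\mathcal C$, $B$ for its items, and $U$ for the attributes that have a mark in $\mathcal C$. Put
$$W=\{(i,j):j\notin B,\ (i,k)\in X\text{ for some }k\in\mathcal K_j\}.$$
On $\mathcal E(\mathcal C)$, the definition of the edges gives two facts.

**(F1)** If $(i,j)\in W$, then $j$ is regular.

**(F2)** If $(i,j)\in W$ or $j\in B$, then $U$ contains every twisted attribute of $\mathcal K_j$, and $X$ contains every defective entry $(i,l)$ with $l\in\mathcal K_j$.

**Step 3.** We now use the optimality of the estimator.

**Lemma 5.** *On $\mathcal E(\mathcal C)$,*
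$$\sum_{(i,j)\in W}\Big\{\phi\big(R_{i,j},\widehat\theta_j(\pi_j(\boldsymbol\alpha_i^0))\big)-\phi(R_{i,j},\widehat P_{i,j})\Big\}+\sum_{j\in B}\sum_{i=1}^N\Big\{\phi(R_{i,j},P_{i,j})-\phi(R_{i,j},\widehat P_{i,j})\Big\}\ge0.\tag{B.3}$$

**Proof.** Obtain $\mathbf A^*$ from $\widehat{\mathbf A}$ by flipping the entries in $X$. Then undo the relabeling on $U$ by setting
$$a'_{i,k}=\begin{cases}\big(\sigma_{T_k}^{-1}(\boldsymbol\alpha^*_{i,T_k})\big)_k,&k\in U,\\ a^*_{i,k},&k\notin U,\end{cases}\qquad
\theta'_j=\begin{cases}\theta_j^0,&j\in B,\\ \widehat\theta_j\circ\pi_j,&j\text{ regular and }\mathcal K_j\cap U\ne\emptyset,\\ \widehat\theta_j,&\text{otherwise}.\end{cases}$$
An item in the middle case has a twisted attribute, so it is separating. Its new response function is within $\rho$ of $\theta_j^0$. It therefore satisfies (1), by (4) and $2\rho<\sqrt\delta$. Hence $\boldsymbol\Theta'$ is feasible. We compute the new fitted values $\theta'_j(\boldsymbol\alpha'_i)$ in three cases.

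*Case 1: $j$ is regular.* We claim that $\theta'_j(\boldsymbol\alpha'_i)=\widehat\theta_j(\boldsymbol\alpha_i^*)$. This is immediate if $\mathcal K_j\cap U=\emptyset$.

Otherwise the edges between marks show that every twisted attribute of $\mathcal K_j$ is in $U$. Let $u=\pi_j^{-1}(\boldsymbol\alpha_i^*)$. For untwisted $k\in\mathcal K_j$ we have $u_k=a^*_{i,k}=a'_{i,k}$. For twisted $k\in\mathcal K_j$, (B.2) gives $\sigma_{T_k}(u_{T_k})=\boldsymbol\alpha^*_{i,T_k}$, so again $u_k=a'_{i,k}$. Thus $\pi_j(\boldsymbol\alpha'_i)=\boldsymbol\alpha^*_{i,\mathcal K_j}$, which proves the claim.

If $(i,j)\notin W$, the fitted value is therefore unchanged. If $(i,j)\in W$, then (F2) gives $\boldsymbol\alpha^*_{i,\mathcal K_j}=\pi_j(\boldsymbol\alpha_i^0)$, and the new value is $\widehat\theta_j(\pi_j(\boldsymbol\alpha_i^0))$.

*Case 2: $j$ is irregular and $j\notin B$.* No vertex of $\mathcal C$ points to $j$. So $\mathcal K_j$ meets neither $U$ nor any column containing an entry of $X$. The fitted values are unchanged.

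*Case 3: $j\in B$.* Let $k\in\mathcal K_j$. If $k$ is untwisted, (F2) gives $a'_{i,k}=a^*_{i,k}=a^0_{i,k}$. If $k$ is twisted, its mark is in $\mathcal C$, so $X$ contains all defective entries in $[N]\times T_k$. Then $\boldsymbol\alpha^*_{i,T_k}=\sigma_{T_k}(\boldsymbol\alpha_i^0)$, and again $a'_{i,k}=a^0_{i,k}$. The new fitted value is $P_{i,j}$.

The left side of (B.3) thus equals $\ell(\mathbf A',\boldsymbol\Theta')-\ell(\widehat{\mathbf A},\widehat{\boldsymbol\Theta})$, which is nonnegative. ∎

### B.3 Second Half of the Proof of Theorem 1

**Step 4.** Let $h=\kappa/(2\Lambda)$ and $G=(2/h)^{2^s}$.

**Lemma 6.** *If $N\ge\kappa^{-1}\log G$, then every fixed vertex set $\mathcal C$ satisfies*
$$\mathbb P(\mathcal E(\mathcal C))\le e^{-3\kappa w(\mathcal C)}.$$

**Proof.** We may assume that the event is nonempty. Split $W$ into the set $W_1$ of pairs with $j\in\mathcal S$ and the remainder $W_0$. Let $B_1=B\cap\mathcal S$. Let $B_2$ consist of the items $j\in B\setminus\mathcal S$ such that $\mathcal K_j\cap U=\emptyset$ and at most $\epsilon N/2$ subjects have an entry of $X$ in the columns $\mathcal K_j$. Put
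$$V_1=|W_1|+N|B_1|,\qquad V=V_1+N|B_2|.$$
All these objects are determined by $\mathcal C$.

*Comparison of $w(\mathcal C)$ with $V$.* An entry $(i,k)\in X$ and an item $j\in\mathcal S\cap\mathcal J_k$ give a pair $(i,j)\in W_1\cup([N]\times B_1)$. Each pair arises at most $s$ times. Attribute $k$ also has at most $bd_k\le bm_k$ items outside $\mathcal S$. Therefore
$$\sum_{(i,k)\in X}m_k\le sV_1,\qquad |W_0|\le bsV_1.\tag{B.4}$$

Consider an outcome in $\mathcal E(\mathcal C)$. For $k\in U$, take $l$ from Lemma 4. At least $d_k$ separating items require exactly one of $k$ and $l$. They are irregular and are out-neighbors of the mark on $k$, so they lie in $B_1$. An item $j$ can be counted for $k$ only if $k\in\bigcup_{l'\in\mathcal K_j}T_{l'}$, a set of size at most $s^2$. Hence
$$N\sum_{k\in U}d_k\le s^2N|B_1|\le s^2V_1.\tag{B.5}$$

At most $b\sum_{k\in U}d_k$ items outside $\mathcal S$ require an attribute of $U$. By (B.4), at most $bsV_1/(\epsilon N/2)$ items outside $\mathcal S$ have entries of $X$ in their columns for more than $\epsilon N/2$ subjects. It follows that $N|B|\le(1+bs^2+2bs/\epsilon)V$. Adding the weights of the entries and marks gives
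$$w(\mathcal C)\le(1+s+s^2+bs^2+2bs/\epsilon)V\le\lambda V.\tag{B.6}$$

*Lack of fit on $B_1\cup B_2$.* On $\mathcal E(\mathcal C)$, each $j\in B_1$ has $\Delta_j>\eta N$. An item $j\in B_2$ is irregular and, by (F2), has no twisted attribute. So $|\widehat\theta_j(u)-\theta_j^0(u)|>\rho_0$ for some $u$. By Assumption 2 and (F2), at least $\epsilon N/2$ subjects have both true and estimated pattern $u$. Hence $\Delta_j\ge\eta_0N$.

*Reduction to finitely many arrays.* Fix a grid of at most $2/h$ points in $\Omega$ such that every point of $\Omega$ is within $h$ of the grid. Define an array $p$ on $W\cup([N]\times B)$ as follows. For $(i,j)\in W$, put
$$p_{i,j}=\theta_j^0\big(\pi_j^{-1}(\widehat{\boldsymbol\alpha}_i)\big),$$
which is defined by (F1). For $j\in B$, round $\widehat\theta_j$ to the grid and evaluate it at $\widehat{\boldsymbol\alpha}_i$.

By (F2), for each of these pairs the marks of $\mathcal C$ determine $(\sigma_k)_{k\in\mathcal K_j}$. Together with $X$ and the fixed matrix $\mathbf A^0$, they determine $\widehat{\boldsymbol\alpha}_{i,\mathcal K_j}$. So $p$ is determined by $\mathcal C$ and the rounded response functions of the items in $B$. On $\mathcal E(\mathcal C)$ it thus belongs to a nonrandom family of at most $G^{|B|}\le e^{\kappa w(\mathcal C)}$ arrays.

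For $(i,j)\in W_1$ we have $\widehat{\boldsymbol\alpha}_{i,\mathcal K_j}\ne\pi_j(\boldsymbol\alpha_i^0)$, so $(p_{i,j}-P_{i,j})^2\ge\delta$. Rounding changes a squared difference by at most $2h$. With sums taken over $W\cup([N]\times B)$, we obtain
$$\sum(p_{i,j}-P_{i,j})^2\ge E_1:=\delta|W_1|+\eta N|B_1|+\eta_0N|B_2|-2hN|B|.\tag{B.7}$$
On $W_1$, both $|\widehat P_{i,j}-p_{i,j}|$ and $|\widehat\theta_j(\pi_j(\boldsymbol\alpha_i^0))-P_{i,j}|$ are at most $\rho$. On $W_0$ they are at most $\rho_0$. Lemma 5 and the Lipschitz property give
$$\sum\{\phi(R_{i,j},P_{i,j})-\phi(R_{i,j},p_{i,j})\}\ge-E_2,\qquad E_2:=2\Lambda\rho|W_1|+2\Lambda\rho_0|W_0|+\Lambda hN|B|.\tag{B.8}$$

*The probability bound.* Fix an array that satisfies (B.7). By independence, Lemma 1 and Markov's inequality, (B.8) has probability at most $\exp(E_2-E_1/2)$.

We have $\delta/2-2\Lambda\rho\ge\delta/4\ge\eta/2$, and (B.4) gives $2\Lambda\rho_0|W_0|\le\eta V_1/8$. Using (B.6) and $N|B|\le w(\mathcal C)$, we find
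$$\frac{E_1}2-E_2\ge\frac{3\eta}8V_1+\frac{\eta_0}2N|B_2|-2\Lambda hN|B|\ge\frac{\eta_0}4V-\kappa w(\mathcal C)\ge4\kappa w(\mathcal C).$$
A union bound over the arrays completes the proof. ∎

**Step 5.** For a set $\mathcal R$ of defective vertices, let $\mathcal C(\mathcal R)$ consist of $\mathcal R$ and all vertices reachable from it along directed paths of defective vertices.

**Proposition 1.** *There is a constant $C$, depending only on $(s,b,\delta,\epsilon,\Lambda,\rho)$, such that (5) implies the following. For every fixed vertex set $\mathcal R$, every $t\ge0$ and every $k$,*
$$\mathbb P\big(\text{all vertices of }\mathcal R\text{ are defective and }w(\mathcal C(\mathcal R))\ge t\big)\le e^{-\kappa w(\mathcal R)-\kappa t},\tag{B.9}$$
$$\mathbb P(k\text{ is twisted})\le e^{-\kappa Nd_k}.\tag{B.10}$$

**Proof.** Put $s'=s(1+b)$ and $y=\kappa/(3s')<1$. Since $1\le d\le M$, we have $d\log(eM/d)\ge d+\log(M/d)\ge\log(eM)$. So (5) gives $Nd\ge C\log(eM)$. For $C$ large enough, Lemma 6 applies and
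$$e^{-\kappa m}\le y,\qquad \frac Md\,e^{-\kappa N}\le y,\qquad M\mu\,e^{-\kappa Nd}\le y.\tag{B.11}$$

By Assumption 1, $|\mathcal J_k|\le(1+b)m_k$ and $|\Gamma_k|\le s'm_k$. By (B.11), the sum of $e^{-\kappa w(v')}$ over the out-neighbors $v'$ of a vertex is at most

- $3s'm_ky=\kappa m_k$ for an entry $(i,k)$;
- $sNy+sy\le\kappa N$ for an item;
- $sNy+s'dy+s'y\le\kappa Nd\le\kappa Nd_k$ for a mark on $k$.

Lemma 2 therefore applies with $x_v=e^{-2\kappa w(v)}$ and $z_v=\kappa w(v)$.

If $\mathcal C(\mathcal R)=\mathcal C$, then $\mathcal E(\mathcal C)$ occurs and $\mathcal C$ is one of the sets counted in Lemma 2. By Lemma 6, the probability in (B.9) is at most
$$\sum_{\mathcal C:\,w(\mathcal C)\ge t}e^{-3\kappa w(\mathcal C)}\le e^{-\kappa t}\sum_{\mathcal C}e^{-2\kappa w(\mathcal C)}\le e^{-\kappa t-\kappa w(\mathcal R)}.$$
For (B.10), apply (B.9) with $t=Nd_k$ to each mark on $k$. The total is at most $\mu e^{-2\kappa Nd_k}\le e^{-\kappa Nd_k}$, by (B.11). ∎

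If $\widehat a_{i,k}\ne a_{i,k}^0$, then either $(i,k)$ is defective or $k$ is twisted. Proposition 1 gives (6) with $c=\kappa$. A union bound over the $NK$ entries and the $K$ attributes gives the bound on $\mathbb P(\widehat{\mathbf A}\ne\mathbf A^0)$. This proves Theorem 1. ∎

**Remark.** The proof of Cui et al. (2025) imposes an order constraint only on single-attribute items. Our argument covers such a variant too. Suppose that (1) is imposed, and is true, only for the items in a set $\mathcal O$. Replace $d_k$ by $\min\{d_k,|\mathcal O\cap\mathcal S\cap\mathcal J_k|\}$.

Lemma 4 needs (1) for only one regular separating item that requires $k$. If $k\in U$ and $\mathcal O$ contains no such item, then $\mathcal O\cap\mathcal S\cap\mathcal J_k\subseteq B_1$, so (B.5) still holds. The rest of the proof is unchanged. When $\mathcal O$ is the set of single-attribute items, Corollary 1 also remains valid.

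### B.4 Proof of Corollary 1

Take $\mathcal S=[J]$, $b=0$ and $s=K$. Condition 3 implies Assumption 2. Condition 2 gives $m\ge d\ge\delta_JJ$, and so $M/d\le1/\delta_J$. Summing (6) over $k$ proves the displayed bound.

Now assume condition 4. Along any subsequence with $\delta_J\ge J^{-1/2}$, the hypotheses of the corollary eventually hold. The expected error is then at most $2Ke^{-c\sqrt J}=o(J^{-1/2})$, which implies (3). Along any subsequence with $\delta_J<J^{-1/2}$, the rate in (3) diverges, so (3) is trivial. ∎

### B.5 Proof of Theorem 2

Condition (5) eventually holds. Since $K\le sJ$, (B.10) shows that no attribute is twisted, with probability tending to one.

Fix $x>1$ and put $t=e^2Ne^{-\kappa m}+x\log J$ and $n=\lfloor t\rfloor+1$. By (B.9), the probability that a given column has more than $t$ defective entries is at most
$$\binom Nne^{-\kappa mn}\le\Big(\frac{eNe^{-\kappa m}}n\Big)^n\le e^{-n}\le J^{-x}.$$
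So, outside an event of probability $sJ^{1-x}+o(1)$, every column of $\widehat{\mathbf A}$ has at most $t$ errors. We may take $C\ge2$, so that $J\ge2$ and this probability is small for large $x$.

If $st\ge\epsilon N$, the asserted bound is trivial. Otherwise, fix an item $j$ and a pattern $u$. Let $S$ and $\widehat S$ be the sets of subjects whose true and estimated patterns, respectively, equal $u$. Then $|S|\ge\epsilon N$ and $|S\triangle\widehat S|\le st$, so $\widehat S$ is nonempty. The means of $R_{i,j}$ over the two sets differ by at most
$$1-\frac{|S\cap\widehat S|}{\max\{|S|,|\widehat S|\}}\le\frac{st}{\epsilon N}.$$
By Hoeffding's inequality and a union bound, the means over the sets $S$ are uniformly within $O_p(\sqrt{\log J/N})$ of $\theta_j^0(u)$. Let $\gamma$ be the largest distance between a mean over $\widehat S$ and the corresponding $\theta_j^0(u)$. We have shown that $\gamma=O_p(\sqrt{\log J/N}+e^{-\kappa m})$.

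Replace $\widehat\theta_j$ by the pointwise median of $\theta_j^0-\gamma$, $\widehat\theta_j$ and $\theta_j^0+\gamma$. This function satisfies (1) and lies between $\widehat\theta_j$ and $\theta_j^0$, so it is feasible. Any value that changes moves toward the mean over $\widehat S$ without passing it, which strictly lowers either loss. By optimality no value changes. Hence $\max_{j,u}|\widehat\theta_j(u)-\theta_j^0(u)|\le\gamma$. ∎

## C Proofs of Theorem 3 and Theorem 4

We use the elementary fact that the two error probabilities of any test between laws $\mathbb P$ and $\mathbb P'$ add up to at least $\sum_x\min\{\mathbb P(x),\mathbb P'(x)\}$.

### C.1 Proof of Theorem 3

Suppose that two members of $\mathcal P$ have different means in at most $n$ responses. Every response takes each value with probability at least $\tau$, so the sum of minima is at least $(2\tau)^n$. Start from the member of $\mathcal P$ in the statement, and consider two kinds of alternative.

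First, flip $a_{1,k}^0$. The new pair is in $\mathcal P$, and at most $(1+b)m_k$ means change.

Second, for $l\ne k$, exchange columns $k$ and $l$ of $\mathbf A^0$. Also exchange the corresponding arguments of $\theta_j^0$ for every item that requires both. The new pair is in $\mathcal P$, because the assumed balance is invariant under permutations of the attributes. Some entry of column $k$ changes, because some subject has $a_{i,k}^0\ne a_{i,l}^0$. The number of means that change is at most
$$N|\mathcal J_k\triangle\mathcal J_l|\le N(d_{k,l}+bd_k+bd_l)\le(1+2b)Nd_{k,l}.$$
Since $\min\{m_k,Nd_k\}=\min\{m_k,N\min_{l\ne k}d_{k,l}\}$, the best of these alternatives gives the bound. ∎

### C.2 Proof of Theorem 4

For $\boldsymbol\alpha\ne\boldsymbol\beta$, let $H$ be the set of attributes on which they differ. Put $\mathcal J_H=\bigcup_{l\in H}\mathcal J_l$ and $n_H=|\mathcal J_H|\ge m$. Only the items in $\mathcal J_H$ contribute to $Y$ in (7). Write
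$$\psi(t)=\log\mathbb Ee^{tY},\qquad \delta'=\frac\delta{1+bs},\qquad g=\log\frac1\tau,\qquad t_0=\frac{2g}{\delta'}.$$
The next lemma is the usual exponential tilting argument, with uniform constants.

**Lemma 7.** *Let $I=I(\boldsymbol\alpha,\boldsymbol\beta)$. Then $\delta'n_H/2\le I\le gn_H$. If $0<x\le\delta'/8$ and $n_H\ge2\Lambda^2/x^2$, then*
$$\mathbb P(Y\ge-xn_H)\le e^{-I+t_0xn_H},\qquad \mathbb P(Y>xn_H)\ge\tfrac12e^{-I-6t_0xn_H}.$$

**Proof.** The set $\mathcal J_H$ contains at least $s^{-1}\sum_{l\in H}m_l$ separating items and at most $b\sum_{l\in H}m_l$ others. Hence
$$\sum_j\big(\theta_j^0(\boldsymbol\alpha)-\theta_j^0(\boldsymbol\beta)\big)^2\ge\delta'n_H,$$
and Lemma 1 gives $\psi(1)\le-\delta'n_H/2$.

Now apply Lemma 1 with the two means exchanged, followed by Jensen's inequality. This shows that one of the two values of the $j$-th summand of $Y$ is at least $(\theta_j^0(\boldsymbol\alpha)-\theta_j^0(\boldsymbol\beta))^2/2$. That value has probability at least $\tau$, so
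$$\psi(t)\ge n_H(t\delta'/2-g)\quad\text{for }t\ge0.$$
The bounds on $I$ follow, and the infimum of $\psi$ is attained in $[0,t_0]$. Markov's inequality at the minimizer gives the first probability bound.

By convexity, $\psi'(0)<0$ and $\psi'(2t_0)\ge\psi(2t_0)/(2t_0)\ge\delta'n_H/4$. So there is $t\in(0,2t_0]$ with $\psi'(t)=2xn_H$. Tilt the law by $e^{tY-\psi(t)}$. The summands remain independent and bounded by $\Lambda$, and $Y$ now has mean $2xn_H$. By Chebyshev's inequality, the event $xn_H<Y<3xn_H$ has tilted probability at least $1/2$. Its original probability is at least $\frac12e^{\psi(t)-3txn_H}$, which gives the second bound. ∎

Taking $H$ to be a single attribute with $m_k=m$, we see that $I_i$ and $I_*$ lie between $\delta'm/2$ and $(1+b)gm$.

Fix $\xi\in(0,1)$. Choose $\rho\le\delta/(8\Lambda)$ so small that $x=4\Lambda\rho$ satisfies $x\le\delta'/8$ and $6t_0x\le\xi\delta'/4$. Along the sequence, Lemma 7 and Proposition 1 eventually apply with these values. None of the thresholds below depends on $i$ or $k$.

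Fix $i$. Let $\boldsymbol\beta^H$ be $\boldsymbol\alpha_i^0$ flipped on $H$. Let $Y_H$ be the statistic (7) for $(\boldsymbol\alpha_i^0,\boldsymbol\beta^H)$ and the responses of subject $i$. Let $\widehat Y_H$ be the same statistic with $\widehat{\boldsymbol\Theta}$ in place of $\boldsymbol\Theta^0$, and put $\Gamma_H=\bigcup_{l\in H}\Gamma_l$.

Call $H$ *clean* if no attribute of $\Gamma_H$ is twisted and at most $\rho n_H$ items of $\mathcal J_H$ are irregular. For clean $H$, a regular item contributes at most $2\Lambda\rho$ to $|\widehat Y_H-Y_H|$, and an irregular item contributes at most $2\Lambda$. Therefore
$$|\widehat Y_H-Y_H|\le xn_H\quad\text{if }H\text{ is clean}.\tag{C.1}$$

**Upper bound in (a).** Let $L=(1+b)g/\kappa$. Eventually $Nd\ge Lm$ and $L/N\le\rho$. By Proposition 1, the probability that $k$ is twisted, or that $(i,k)$ is defective with $w(\mathcal C(\{(i,k)\}))\ge Lm$, is at most $2e^{-\kappa Lm}\le2e^{-I_i}$.

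Suppose that neither occurs and that $\widehat a_{i,k}\ne a_{i,k}^0$. Then $(i,k)$ is defective, and $\mathcal C(\{(i,k)\})$ contains no mark and at most $\rho m$ items. Let $H$ be the set of $l$ such that $(i,l)$ can be reached from $(i,k)$ through defective entries of row $i$ alone. By the definition of the edges, $H$ is clean and $\widehat{\boldsymbol\alpha}_i$ agrees with $\boldsymbol\beta^H$ on $\Gamma_H$.

Flipping $\widehat{\boldsymbol\alpha}_i$ on $H$ changes the loss by $\widehat Y_H$. Optimality gives $\widehat Y_H\ge0$, and (C.1) gives $Y_H\ge-xn_H$. For each fixed $H$, Lemma 7 and $n_H\ge s^{-1}\sum_{l\in H}m_l$ yield
$$\mathbb P(Y_H\ge-xn_H)\le e^{-(1-\xi)I_i-\xi\delta'n_H/4}\le e^{-(1-\xi)I_i}\prod_{l\in H}e^{-2\kappa'm_l},\qquad\kappa'=\frac{\xi\delta'}{8s}.$$

Apply Lemma 2 to the graph on $[K]$ with edges $l\to l'$ for $l'\in\Gamma_l$. Take the root $k$, $x_l=e^{-2\kappa'm_l}$ and $z_l=\kappa'm_l$. The hypothesis holds once $s(1+b)e^{-\kappa'm}\le\kappa'$. The products above then sum to at most one over the possible sets $H$. Thus
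$$\mathbb P(\widehat a_{i,k}\ne a_{i,k}^0)\le3e^{-(1-\xi)I_i}.$$

**Lower bound in (a).** Choose $H$ so that $\boldsymbol\beta^H$ attains $I_i$. Then $m\le n_H\le2I_i/\delta'=O(m)$, and Lemma 7 gives
$$\mathbb P(Y_H>xn_H)\ge\tfrac12e^{-(1+\xi)I_i}.$$
By Proposition 1, the probability that $H$ is not clean is at most
$$sn_He^{-\kappa Nd}+2^{n_H}e^{-\kappa\rho Nn_H}.$$
This is $o(e^{-2I_i})$, because $Nd/m\to\infty$ and $N\to\infty$. By (C.1), we eventually have $\widehat Y_H>0$ with probability at least $\frac14e^{-(1+\xi)I_i}$.

On that event, $\widehat{\boldsymbol\alpha}_i$ differs from $\boldsymbol\alpha_i^0$ somewhere on $\Gamma_H$. Otherwise, flipping it on $H$ would lower the loss by $\widehat Y_H$. Since $|\Gamma_H|\le sn_H$,
$$\max_k\mathbb P(\widehat a_{i,k}\ne a_{i,k}^0)\ge\frac{e^{-(1+\xi)I_i}}{4sn_H}.$$
Here $\log n_H=o(I_i)$. As $\xi$ was arbitrary, part (a) follows.

**Part (b).** Let $\boldsymbol\alpha,\boldsymbol\beta$ attain $I_*$, and let $k$ be an attribute on which they differ. An estimator of $a_{i,k}^0$ is a test between these two values of the $i$-th profile. For the likelihood loss, $2Y$ is the log-likelihood ratio of $\boldsymbol\beta$ to $\boldsymbol\alpha$. The two error probabilities therefore add up to at least
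$$\mathbb P_{\boldsymbol\alpha}(Y\ge0)\ge\tfrac12e^{-(1+\xi)I_*},$$
by Lemma 7. As $\xi$ was arbitrary, part (b) follows. ∎

## D Proof of Example 2

For a three-attribute item $j$, let $g_j(\mathbf A)\in[0,N]$ be its squared loss minimized over feasible $\theta_j$. For fixed $\mathbf A$, these $L$ variables are independent with a common mean $F(\mathbf A)$. Let $F_0(\mathbf A)\le F(\mathbf A)$ be the corresponding mean without constraint (1).

Obtain $\mathbf A^1$ from $\mathbf A^0$ by exchanging the labels $110$ and $001$. The two matrices induce the same partition, so $F_0(\mathbf A^1)=F_0(\mathbf A^0)=:f_0$. We compare three kinds of assignment.

*The wrong labeling.* Under $\mathbf A^1$, the true means of any two comparable labels are correctly ordered, with a gap of at least $0.1$. Constraint (1) costs nothing if all eight class means are within $0.05$ of their expectations. Hoeffding's inequality gives
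$$F(\mathbf A^1)\le f_0+16Ne^{-n/200}.\tag{D.1}$$

*The true labeling.* Let $Z\sim\mathrm{Bin}(n,0.3)$ and $Z'\sim\mathrm{Bin}(n,0.31)$ be the response totals of the classes $010$ and $110$. If $Z>Z'$, their means violate (1) by at least $1/n$. The constraint then raises the loss by at least $1/(2n)$.

If $Z'$ instead had success probability $0.3$, the event $Z>Z'$ would have probability at least $0.15$. This follows from symmetry, since no atom of $\mathrm{Bin}(n,0.3)$ exceeds $0.7$. The Cauchy–Schwarz inequality for this change of measure gives
$$0.15^2\le\mathbb P(Z>Z')\Big(1+\frac{10^{-4}}{0.31\cdot0.69}\Big)^n\le\mathbb P(Z>Z')\,e^{n/2000}.$$
Hence
$$F(\mathbf A^0)\ge f_0+\frac{e^{-n/2000}}{100n}.\tag{D.2}$$

*Assignments near the truth.* Suppose that $\mathbf A$ differs from $\mathbf A^0$ in $t$ rows, where $1\le t\le n/2$. Its class $u$ contains $n_u\ge n/2$ correctly assigned subjects and $t_u\le n/2$ others, with $\sum_ut_u=t$. Let $P_i$ be the mean response of subject $i$, let $v_i=P_i(1-P_i)$, and let bars denote averages over the classes of $\mathbf A$. Then
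$$F_0(\mathbf A)=\sum_u\sum_{i:\boldsymbol\alpha_i=u}(P_i-\bar P_u)^2+\sum_iv_i-\sum_u\bar v_u.$$
Writing the inner sum in terms of pairwise differences shows that it is at least $\delta n_ut_u/(n_u+t_u)\ge\delta t_u/2$. Also, $\bar v_u$ differs from its value under $\mathbf A^0$ by at most $t_u/(4n_u)\le t_u/(2n)$. For $n\ge2/\delta$ we obtain
$$F(\mathbf A)\ge f_0+t\Big(\frac\delta2-\frac1{2n}\Big)\ge f_0+\frac\delta4.\tag{D.3}$$

Put $\gamma=e^{-n/1000}$. By (D.1)–(D.3), for large $n$ every $\mathbf A$ within $n/2$ rows of $\mathbf A^0$ satisfies $F(\mathbf A)-F(\mathbf A^1)\ge\gamma$. Hoeffding's inequality and a union bound give
$$\sum_j\{g_j(\mathbf A)-g_j(\mathbf A^1)\}\ge L\gamma/2\quad\text{for all such }\mathbf A,$$
except with probability $8^N\exp\{-L\gamma^2/(8N^2)\}$. Since $L\ge re^{n/100}$, this probability is at most $e^{-n}$ for large $n$.

The single-attribute items can offset the difference by at most $3rN$, which is less than $L\gamma/2$ for large $n$. So $\mathbf A^1$ has a smaller minimized loss than every assignment with at most $n/2=N/16$ wrong rows, and no such assignment is a solution. ∎
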